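\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\Pil}{\mathcal{P}}
\newcommand{\Rec}{\mathcal{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Bounding Average Safety Drift in Shared Control\\ Without a Pilot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

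\begin{document}
\maketitle

\begin{abstract}
A safety filter can resist faulty assistance by keeping the assisted trajectory near the one that the pilot would have flown alone. That trajectory is unobserved, and the existing barrier design simulates it from an exact pilot model. This paper studies, in sampled time, what can be enforced when the filter knows only a summable bound on the lasting effect of one step of assistance. We construct a filter based on rare random disengagements. With prescribed probability, for every such pilot and every automation, it keeps the average deviation cost at most $\eta$ in each of a sequence of slowly growing windows. The same filter intervenes a vanishing fraction of the time in every stationary ergodic operation that forgets past interventions and has $\Gamma<\eta$, where $\Gamma$ is an optimal transport value. This threshold is optimal among all filters for operations with a linear response to assistance, an incrementally stable automation loop and arbitrary ergodic noise, apart from countably many scalings of the bound. For noise-free pilots, $\Gamma$ equals the true mean deviation cost. For scalar Gaussian noise, quadratic cost, feedforward assistance and finite recovery time, we give a spectral formula for $\Gamma$ in the limit of a large amplitude bound. With immediate recovery, the price of having no model is then four times Kolmogorov's interpolation error.
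\end{abstract}

\section{Introduction}
\label{sec:intro}

Research on human--automation interaction has long recognized that assistance changes the operator who is supposed to supervise it~\cite{bainbridge}, and that briefly returning a task to manual control helps operators notice automation failures~\cite{parasuraman}. Uzun and Yildiz~\cite{uzun} identified a control-theoretic form of this difficulty, called safety drift. If the limits on assistance are computed from the assisted trajectory, faulty assistance can move those limits. Their remedy is to simulate the pilot-only trajectory and hold the actual trajectory near it with control barrier functions. The simulation requires an exact linear pilot model and knowledge of every signal that drives the pilot. Real pilots are noisy and change with time, and a model refitted in flight is once more computed from the assisted trajectory. The question is therefore how much of the pilot-only anchor survives without a model.

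Several lines of work compare a system with an unobserved baseline. Anytime-competitive control~\cite{yang} uses Lipschitz and contraction constants, and so charges each action its worst-case effect. Switchback experiments~\cite{bojinov,hu} estimate mean effects under carryover, but two trajectories with identical statistics can be far apart. Dynamic watermarking~\cite{kumar} and bounds on stealthy attacks~\cite{bai} rely on a system model. The work closest in method is that of Ji, Lei and Spector~\cite{ji}. For independent units, they bound functionals of the joint law of treated and untreated outcomes by optimal transport, and obtain model-free validity from the dual problem. In shared control there is a single trajectory, actions carry over, the automation may be adversarial, and the bound has to be enforced during the run.

This paper assumes only a known summable bound on the lasting effect of one step of assistance. We construct a filter that occasionally disengages the automation at random and builds a barrier from what it then observes. It bounds window averages of the deviation cost for all pilots in this class, including nonlinear and time-varying ones (Theorem~\ref{thm:safe}). It is also asymptotically inactive in every steady operation whose \emph{drift threshold} $\Gamma$ is below the tolerance, without being told which operation it faces (Theorem~\ref{thm:transparent}). For stable linear operations with arbitrary ergodic noise, no filter enforces a smaller tolerance while remaining asymptotically inactive, even if it is designed for that operation (Theorem~\ref{thm:converse}). With feedback automation, this last statement requires an arbitrarily small enlargement of the bound. Randomization is necessary (Proposition~\ref{prop:det}). We evaluate $\Gamma$ for noise-free pilots, where it equals the true mean deviation cost, and for a class of pilots with Gaussian noise.

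The audit estimator is the importance-weighted estimator of label-efficient prediction~\cite{cesa}. The certificates combine dual bounds in the spirit of~\cite{ji} with a standard argument of ergodic optimization~\cite{jenkinson}. The lower bound rewrites a random sequence step by step without changing its law, an idea familiar from Gibbs sampling, over-relaxation~\cite{adler} and sequential knockoff constructions~\cite{candes}.

\section{Framework}
\label{sec:framework}

\subsection{Human--Plant Dynamics Without a Model}

At each time $t=1,2,\ldots$, a reference $r_t\in\Reals^q$ is revealed and the automation proposes $v_t\in U$, where $U\subset\Reals^m$ is compact and $R\triangleq\max_{u\in U}|u|>0$. The safety filter applies $u_t\in U\cup\{\off\}$, where the symbol $\off$ denotes disengagement. An output $y_t\in\Reals^d$ is then measured. It may contain the state, the workload, or both.

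A \emph{pilot} consists of the sequence $r$ and Borel maps
\begin{equation}
 y_t=F_t(u_1,\ldots,u_t).
\end{equation}
These maps absorb the human, the plant, and all unmeasured intentions and disturbances. A \emph{filter} chooses $u_t$ as a Borel function of $r_1,\ldots,r_t$, $v_1,\ldots,v_t$, $y_1,\ldots,y_{t-1}$ and its own random seed. A random pilot is drawn independently of that seed. The \emph{automation} may know the entire pilot and every random choice that the filter has already made, but not its future choices.

The \emph{release trajectory} $H^t$ is the output obtained by applying $u_1,\ldots,u_t$ and disengaging forever afterwards. Thus $H^t_s=y_s$ for $1\le s\le t$, and $H^0$ is the pilot-only baseline. For $s\le0$ we record the value zero for both the reference and the output. The assistance-induced deviation is
\begin{equation}\label{eq:dev}
 e_t\triangleq y_t-H^0_t=\sum_{s=1}^t\bigl(H^s_t-H^{s-1}_t\bigr).
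\end{equation}

An \emph{envelope} is a summable sequence $\kappa=(\kappa_j)_{j\ge0}$ of nonnegative numbers. A pair $(H,H')$ of two-sided sequences is a \emph{$\kappa$-step at time $t$} if
\begin{equation}\label{eq:step}
 H'_s=H_s\quad(s<t),\qquad |H'_{t+j}-H_{t+j}|\le\kappa_j\quad(j\ge0).
\end{equation}

\begin{definition}
The class $\Pil(\kappa)$ consists of all pilots for which $(H^{t-1},H^t)$ is a $\kappa$-step at time $t$, for every $t\ge1$ and every input sequence.
\end{definition}

Deviation is measured by a continuous cost $c:\Reals^d\to[0,\infty)$ with $c(0)=0$. We write
\begin{equation}
 K_i\triangleq\sum_{j\ge i}\kappa_j,\qquad \bar c_i\triangleq\max_{|e|\le K_i}c(e),\qquad K\triangleq K_0,\qquad \bar c\triangleq\bar c_0 .
\end{equation}
By~\eqref{eq:dev}, $c(e_t)\le\bar c$ always, and $c(e_t)\le\bar c_i$ if the last $i$ inputs were $\off$. Note that $\bar c_i\to0$.

\begin{remark}
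The Hurwitz model of~\cite{uzun}, sampled with held inputs, belongs to $\Pil(\kappa)$ for a geometric envelope. The quadratic form in its deviation barrier is an admissible cost $c$.
\end{remark}

\subsection{Safe and Transparent Filters}

Permanent disengagement prevents all drift. A useful filter must also let good assistance through. We call a possibly random pilot together with an automation an \emph{operation}, and a time with $u_t\ne v_t$ an \emph{intervention}.

\begin{definition}\label{def:safe}
A filter is \emph{$\eta$-safe for $\Pil(\kappa)$} if, for every pilot in $\Pil(\kappa)$ and every automation,
\begin{equation}\label{eq:safe}
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,c(e_t)\le\eta .
\end{equation}
It is \emph{transparent} on an operation if $\frac1T\sum_{t=1}^T\Prob(u_t\ne v_t)\to0$ in that operation.
\end{definition}

Since costs are bounded, the reverse Fatou lemma extends~\eqref{eq:safe} to random pilots that lie in $\Pil(\kappa)$ almost surely. Our lower bounds use only this weak notion of safety. The filter of Section~\ref{sec:design} satisfies a stronger one.

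The \emph{record} at time $t$ is $\zeta_t\triangleq(r_{t+j},H^t_{t+j})_{j\in\Ints}$. By disengaging for $\ell$ steps after time $t$, the filter observes its coordinates $|j|\le\ell$. We view records as points of the compact metrizable space $\Rec\triangleq(\widehat\Reals^q\times\widehat\Reals^d)^{\Ints}$, where a hat denotes one-point compactification, and fix a compatible metric.

\begin{definition}\label{def:steady}
An operation with pilot in $\Pil(\kappa)$ is \emph{steady} if there are random finite-valued two-sided sequences $r^*$ and $H^{*t}$, $t\in\Ints$, with records $\zeta^*_t$, such that:
\begin{enumerate}
\item[(i)] each $(H^{*,t-1},H^{*t})$ is a $\kappa$-step at time $t$, and $(\zeta^*_t)_{t\in\Ints}$ is stationary and ergodic;
\item[(ii)] for some constants $\varphi(N)\to0$ and under every filter, $\operatorname{dist}(\zeta_t,\zeta^*_t)\le\varphi(N)$ whenever $t\ge N$ and there is no intervention in $(t-N,t]$.
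\end{enumerate}
The law of $\zeta^*_0$ is denoted by $\nu$. The \emph{true deviation cost} is $D\triangleq\E\,c\bigl(\lim_{j\to\infty}(H^{*0}_0-H^{*,-j}_0)\bigr)$.
\end{definition}

Condition (ii) says that the loop forgets old interventions. Steadiness will be needed for transparency only. Safety will hold without it.

\subsection{Drift Threshold}

Random disengagements reveal the law of one record. They do not reveal how successive records are coupled, because the filter cannot both release and retain the automation at the same time. This suggests maximizing the deviation over all admissible couplings.

\begin{definition}\label{def:gamma}
An \emph{impostor} of length $n$ for a steady operation is a random tuple $(r,H^0,\ldots,H^n)$ of two-sided sequences such that each record $(r_{t+j},H^t_{t+j})_{j\in\Ints}$ has law $\nu$, and each $(H^{t-1},H^t)$ is almost surely a $\kappa$-step at time $t$. Its value, and the \emph{drift threshold} of the operation, are
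\begin{equation}\label{eq:gamma}
 J\triangleq\sum_{t=1}^n\E\,c(H^t_t-H^0_t),\qquad
 \Gamma(\kappa)\triangleq\limsup_{n\to\infty}\frac1n\sup J,
\end{equation}
where the supremum is over impostors of length $n$.
\end{definition}

The steady sequences themselves form impostors with $J/n\to D$. Hence $D\le\Gamma(\kappa)\le\bar c$. The threshold is nondecreasing in $\kappa$ and depends on the operation only through $\nu$.

\section{Audited Barrier Function Design}
\label{sec:design}

\subsection{Deviation Certificates}

We first bound the unobservable cost by a function of single records. Let $\Omega$ be the compact metrizable space of triples $\omega=(r,x,\Delta)$, where $(r,x)\in\Rec$ and $\Delta=(\Delta^t_j)_{t\in\Ints,\,j\ge0}$ satisfies $|\Delta^t_j|\le\kappa_j$. With the convention $\infty+z=\infty$, put
\begin{equation}
 H^t_s(\omega)\triangleq x_s+\sum_{i\le\min(s,t)}\Delta^i_{s-i},\qquad
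 e_t(\omega)\triangleq\sum_{j\ge0}\Delta^{t-j}_j,
\end{equation}
and let $\zeta_t(\omega)$ be the record of $(r,H^t(\omega))$. These maps are continuous because $\kappa$ is summable. If $S$ is the time shift on $\Omega$, then $e_t=e_0\circ S^t$ and $\zeta_t=\zeta_0\circ S^t$. Every run with a pilot in $\Pil(\kappa)$ defines a point of $\Omega$ with the same records and deviations: take $x=H^0$, $\Delta^t_j=H^t_{t+j}-H^{t-1}_{t+j}$ for $t\ge1$, and $\Delta^t=0$ for $t\le0$.

\begin{definition}
A \emph{certificate} is a pair $(\psi,\beta)$, where $\psi:\Rec\to\Reals$ is continuous and depends on finitely many coordinates, $\beta\ge0$, and
\begin{equation}\label{eq:cert}
 \sum_{t=1}^n c(e_t(\omega))\le\beta+\sum_{t=1}^n\psi(\zeta_t(\omega))\qquad\text{for all }\omega\in\Omega,\ n\ge0 .
\end{equation}
\end{definition}

By shifting, \eqref{eq:cert} holds on every time interval of every run. The next lemma shows that certificates attain the threshold.

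\begin{lemma}\label{lem:dual}
There is a sequence of certificates $(\psi_i,\beta_i)_{i\ge1}$, depending only on $\kappa$, $c$ and the signal dimensions, such that every steady operation satisfies
\begin{equation}
 \Gamma(\kappa)=\inf_i\int\psi_i\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, $C(\Rec)$ has a countable dense subset $\Psi$ whose members depend on finitely many coordinates. List those members that satisfy~\eqref{eq:cert} for some $\beta$, each with one such $\beta$.

\textit{Step 1} (Weak duality). An impostor of length $n$ defines a random point of $\Omega$, with $x=H^0$ and no steps outside $1,\ldots,n$. Taking expectations in~\eqref{eq:cert} gives $J\le\beta_i+n\int\psi_i\,d\nu$. Hence $\Gamma(\kappa)\le\int\psi_i\,d\nu$ for every $i$.

\textit{Step 2} (Minimax). Let $\mathcal M$ be the weakly compact convex set of $S$-invariant probability measures on $\Omega$. For $P\in\mathcal M$ and $\psi\in C(\Rec)$, define
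\[
 \Lambda(P,\psi)\triangleq\int\bigl(c(e_0)-\psi(\zeta_0)\bigr)dP+\int\psi\,d\nu .
\]
The minimax theorem~\cite{sion} applies to any separately affine and separately continuous function on a product of convex sets, one of which is compact. It gives $\inf_\psi\max_P\Lambda=\sup_P\inf_\psi\Lambda$. The last infimum is $-\infty$ unless $\zeta_0$ has law $\nu$ under $P$, in which case it is $\int c(e_0)\,dP$. In that case $(r,H^0(\omega),\ldots,H^n(\omega))$ is an impostor under $P$, and $|H^t_t-H^0_t-e_t|\le K_t\to0$. Therefore $J/n\to\int c(e_0)\,dP$. We conclude that $\inf_\psi\max_P\Lambda\le\Gamma(\kappa)$.

\textit{Step 3} (From measures to runs). Fix $\varepsilon>0$ and choose $\psi$ with $\max_P\Lambda(P,\psi)<\Gamma(\kappa)+\varepsilon$. Adding a constant to $\psi$ does not change $\Lambda$, so we may assume $\max_P\int(c(e_0)-\psi(\zeta_0))\,dP=-2\varepsilon$. After replacing $\psi$ by a member of $\Psi$ within distance $\varepsilon$,
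\begin{equation}\label{eq:strict}
 \max_{P\in\mathcal M}\int\bigl(c(e_0)-\psi(\zeta_0)\bigr)dP\le-\varepsilon,\qquad
 \int\psi\,d\nu<\Gamma(\kappa)+4\varepsilon .
\end{equation}
Suppose no $\beta$ satisfies~\eqref{eq:cert}. The summands are bounded, so there are orbit segments of $S$, with lengths tending to infinity, on which $c(e_t)-\psi(\zeta_t)$ has positive sum. Any weak limit of their empirical measures is $S$-invariant and gives $c(e_0)-\psi(\zeta_0)$ a nonnegative integral. This contradicts~\eqref{eq:strict}. Hence $\psi$ is on the list, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Random Audits and Estimation Error}

Fix a tolerance $\eta>0$ and a failure probability $\delta\in(0,1)$. Divide time into consecutive windows $I_k=\{t_k+1,\ldots,t_k+n_k\}$ with $t_1=0$, and choose audit allowances $a_k$, such that
\begin{equation}\label{eq:schedule}
 a_k/\log k\to\infty,\qquad a_k=o(n_k),\qquad n_k=o(t_k).
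\end{equation}
For example, $n_k=\lceil\log^2(k+2)\rceil$ and $a_k=\log^{3/2}(k+2)$ give windows of length $O(\log^2t)$ at time $t$.

Put $\delta_k\triangleq\delta/(k(k+1))$, so that $\sum_k\delta_k=\delta$. Let $\ell_k$ be the largest positive integer with $3\ell_k^5\log(2\ell_k/\delta_k)\le a_k$, and define the audit probability and the margin
\begin{equation}\label{eq:params}
 p_k\triangleq\frac{3\ell_k^4\log(2\ell_k/\delta_k)}{n_k},\qquad
 M_k\triangleq\frac{n_k}{\ell_k}+(\ell_k+1)\bar c+\sum_{i=1}^{n_k}\bar c_i .
\end{equation}
Let $\mathcal I_k$ be the set of indices $i\le\ell_k$ for which $|\psi_i|\le\ell_k$ and $\psi_i$ depends only on coordinates $|j|\le\ell_k$. By~\eqref{eq:schedule}, $\ell_k\to\infty$, $\ell_k\le a_k$, $p_k\to0$ and $M_k=o(n_k)$. Every index eventually belongs to $\mathcal I_k$. Choose $k_0$ such that, for all $k\ge k_0$, $\ell_k$ is defined, $p_k\le1$, $\mathcal I_k\ne\emptyset$ and $M_k\le\eta n_k$.

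In a window $k\ge k_0$, the filter tosses a fresh coin $\xi_s\sim\mathrm{Bernoulli}(p_k)$ after applying each input $u_s$. If $\xi_s=1$, the times $s+1,\ldots,s+\ell_k$ that lie in $I_k$ become \emph{audit times}, at which the automation is disengaged. Audits may overlap. The number $Q_k$ of audit times in the window satisfies
\begin{equation}\label{eq:audits}
 \E\,Q_k\le\ell_kp_kn_k\le a_k .
\end{equation}

\begin{lemma}\label{lem:mismatch}
For every pilot, every automation and every $k\ge k_0$, the event
\begin{equation}\label{eq:good}
 \mathcal E_k\triangleq\left\{\Bigl|\sum_{s=t_k+1}^{t}\Bigl(\frac{\xi_s}{p_k}-1\Bigr)\psi_i(\zeta_s)\Bigr|\le\frac{n_k}{\ell_k}\ \text{ for all }t\in I_k,\ i\in\mathcal I_k\right\}
\end{equation}
has probability at least $1-\delta_k$.
\end{lemma}

\begin{proof}
Whether or not it is later observed, $\zeta_s$ is determined by the pilot and $u_1,\ldots,u_s$. It is therefore fixed before $\xi_s$ is tossed, and each sum in~\eqref{eq:good} is a martingale. We use Freedman's inequality~\cite{freedman}: a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $w$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2w+2bx/3))$. Here $b=\ell_k/p_k$, $w=n_k\ell_k^2/p_k$ and $x=n_k/\ell_k$. The bound is at most $2\exp(-n_kp_k/(3\ell_k^4))=\delta_k/\ell_k$. A union bound over $\mathcal I_k$ completes the proof.
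\end{proof}

\subsection{Safety Filter}

For $t\in I_k$ and $k\ge k_0$, define the cost estimates and the \emph{audited barrier}
\begin{equation}\label{eq:barrier}
 \widehat C_i(t)\triangleq\beta_i+\sum_{s=t_k+1}^{t-\ell_k-1}\frac{\xi_s}{p_k}\psi_i(\zeta_s),\qquad
 b_t\triangleq\eta n_k-M_k-\min_{i\in\mathcal I_k}\widehat C_i(t).
\end{equation}
Only completed audits enter these sums, so $b_t$ is known before $u_t$ is chosen. The filter is
\begin{equation}\label{eq:filter}
 u_t=\begin{cases}
 v_t,& \text{if $t\in I_k$ with $k\ge k_0$, $b_t\ge0$, and $t$ is not an audit time},\\
 \off,&\text{otherwise.}
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:safe}
For every pilot in $\Pil(\kappa)$ and every automation, the filter~\eqref{eq:filter} satisfies
\begin{equation}\label{eq:window}
 \Prob\left(\frac1{n_k}\sum_{t\in I_k}c(e_t)\le\eta\ \text{ for all }k\ge1\right)\ge1-\delta .
\end{equation}
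It is also $\eta$-safe for $\Pil(\kappa)$.
\end{theorem}

\begin{proof}
Before window $k_0$ the deviation is zero. Let $k\ge k_0$ and suppose $\mathcal E_k$ occurs. If the automation is never engaged in $I_k$, the total cost in the window is at most $\sum_{i=1}^{n_k}\bar c_i\le M_k\le\eta n_k$.

Otherwise let $t$ be the last engaged time in $I_k$, so that $b_t\ge0$. By~\eqref{eq:cert} and~\eqref{eq:good}, the times $t_k+1,\ldots,t-\ell_k-1$ cost at most $\widehat C_i(t)+n_k/\ell_k$ for every $i\in\mathcal I_k$. The remaining times up to $t$ cost at most $(\ell_k+1)\bar c$. The times after $t$ cost at most $\sum_{i=1}^{n_k}\bar c_i$. Therefore
\[
 \sum_{s\in I_k}c(e_s)\le\min_{i\in\mathcal I_k}\widehat C_i(t)+M_k=\eta n_k-b_t\le\eta n_k .
\]
Lemma~\ref{lem:mismatch} and a union bound give~\eqref{eq:window}. The expected cost of window $k$ is at most $(\eta+\bar c\,\delta_k)n_k$. Since $\delta_k\to0$ and $n_k=o(t_k)$, \eqref{eq:safe} follows.
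\end{proof}

\begin{theorem}\label{thm:transparent}
The filter~\eqref{eq:filter} is transparent on every steady operation with $\Gamma(\kappa)<\eta$. In such an operation, the probability that $I_k$ contains any intervention other than an audit tends to zero.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, some $i$ has $\gamma\triangleq\int\psi_i\,d\nu\in[0,\eta)$. Let $\varepsilon=(\eta-\gamma)/2$. Choose $N$ such that $\psi_i$ varies by at most $\varepsilon$ over distances up to $\varphi(N)$. Take $k\ge k_0$ large enough that $i\in\mathcal I_k$.

Suppose the barrier becomes negative in $I_k$, and let $t$ be the first such time. All earlier interventions in the window are audits. By Definition~\ref{def:steady}(ii), $|\psi_i(\zeta_s)-\psi_i(\zeta^*_s)|\le\varepsilon$ for all but at most $N(1+Q_k)$ times $s<t$ in the window. On $\mathcal E_k$ we obtain
\begin{equation}\label{eq:veto}
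 \eta n_k-M_k<\widehat C_i(t)\le\beta_i+\frac{n_k}{\ell_k}+\varepsilon n_k+2\|\psi_i\|_\infty N(1+Q_k)
 +\max_{0\le j\le n_k}\sum_{s=t_k+1}^{t_k+j}\psi_i(\zeta^*_s).
\end{equation}
Divide by $n_k$. The left side tends to $\eta$. By~\eqref{eq:audits}, $Q_k/n_k\to0$ in probability. By stationarity, Birkhoff's ergodic theorem and $\gamma\ge0$, the last term divided by $n_k$ tends to $\gamma$ in probability. The right side thus tends to $\gamma+\varepsilon<\eta$ in probability, so the probability of~\eqref{eq:veto} tends to zero. Also $\Prob(\mathcal E_k)\to1$, which proves the second claim. The expected number of interventions in $I_k$ is then $o(n_k)$, and transparency follows from $n_k=o(t_k)$.
\end{proof}

The barrier~\eqref{eq:barrier} is computed from the very trajectory that the automation influences. It resists drift because~\eqref{eq:cert} holds on all runs, including corrupted ones, and because each record is fixed before the filter decides whether to inspect it.

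\section{Limits of Model-Free Arbitration}
\label{sec:limits}

\subsection{Deterministic Filters}

Applying every proposal unchanged is already $\bar c$-safe. A deterministic filter that is ever transparent cannot improve on this.

\begin{proposition}\label{prop:det}
A deterministic filter that is transparent on some operation is not $\eta$-safe for $\Pil(\kappa)$ for any $\eta<\bar c$.
\end{proposition}

\begin{proof}
By Fatou's lemma, the operation has a run $(r,v,u,y)$ in which the fraction of interventions tends to zero along a sequence of horizons. Choose $|z|\le1$ with $c(Kz)=\bar c$. Consider the pilot with reference $r$ and maps
\[
 F'_t(u'_1,\ldots,u'_t)=y_t+z\sum_{s=1}^t\kappa_{t-s}\bigl(\one\{u'_s\ne\off\}-\one\{u_s\ne\off\}\bigr).
\]
It lies in $\Pil(\kappa)$. If the automation replays $v$, the filter reproduces the run. Now $e_t=z\sum_{s\le t}\kappa_{t-s}\one\{u_s\ne\off\}$, which is within $K_N$ of $Kz$ after $N$ steps without intervention. The average cost tends to $\bar c$ along the chosen horizons.
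\end{proof}

\begin{remark}
A similar construction shows that the windows in~\eqref{eq:window} cannot have bounded length, even with randomization. Suppose a filter is transparent on an operation whose output $y$ ignores assistance. For any fixed $N$ and $n$, there is an interval $I$ of length $N+n$ in which an intervention is as unlikely as we wish. Replace the pilot by $F'_t=y_t-z\sum_{s\in I,\,s\le t}\kappa_{t-s}\one\{u_s=\off\}$. The run is unchanged unless the filter disengages in $I$. If it does not, $e_t$ is within $K_N$ of $Kz$ throughout the last $n$ times of $I$. In particular, the guarantee at every instant obtained in~\cite{uzun} does not extend to $\Pil(\kappa)$.
\end{remark}

\subsection{Linear Shared-Control Operations}

Let $(r_t,X_t)_{t\in\Ints}$ be any stationary ergodic process, with law $\mu$. Consider the pilot and automation
\begin{equation}\label{eq:linear}
 y=X+G*u,\qquad v_t=\pi(r_{t-h},\ldots,r_t,\,y_{t-h},\ldots,y_{t-1}),
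\end{equation}
where $(G*u)_t=\sum_{j\ge0}G_ju_{t-j}$, the input $\off$ counts as zero, and $u_s=\off$ for $s\le0$. Thus $X$ is the baseline. In the first $h$ steps, unavailable arguments of $\pi$ are set to zero.

\begin{assumption}\label{ass:linear}
The matrices satisfy $R\|G_j\|\le\kappa_j$, and $\pi$ is continuous with values in $U$. The loop is incrementally stable in the following sense. There are constants $\varphi_0(N)\to0$ such that, for all sequences $(r,X)$, any two two-sided input sequences that obey the feedback law $u_s=v_s$ for $t-N<s\le t$ differ at time $t$ by at most $\varphi_0(N)$.
\end{assumption}

We call~\eqref{eq:linear} under Assumption~\ref{ass:linear} a \emph{linear operation}. The automation $\pi$ may be nonlinear. It is \emph{feedforward} if it does not depend on $y$, in which case stability is automatic.

Closed-loop solutions started at times tending to $-\infty$ are Cauchy at each time. Their limit $V(r,X)$ is the unique two-sided closed-loop input. The map $V$ is Borel and commutes with the shift, and $V_t$ depends on $X$ only through entries before $t$. Assumption~\ref{ass:linear} and the summability of $\|G_j\|$ show that the operation is steady, with
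\begin{equation}\label{eq:steadylinear}
 r^*=r,\qquad H^{*t}=X+G*\bigl(V(r,X)\one_{\le t}\bigr),
\end{equation}
where $\one_{\le t}$ sets all entries after $t$ to zero.

A \emph{rewrite} is a random tuple $(r,X^0,\ldots,X^n)$ in which every $(r,X^t)$ has law $\mu$, and $X^t$ agrees with $X^{t-1}$ before time $t$.

\begin{lemma}\label{lem:rewrite}
Every impostor for a linear operation has the form
\begin{equation}\label{eq:pull}
 H^t=X^t+G*(\hat v\one_{\le t}),\qquad \hat v\triangleq V(r,X^n),
\end{equation}
for a rewrite $(r,X^0,\ldots,X^n)$. Conversely, \eqref{eq:pull} turns a rewrite into an impostor whenever the resulting steps satisfy~\eqref{eq:step}. In both cases $\hat v_t=V_t(r,X^{t-1})$ for $1\le t\le n$.
\end{lemma}

\begin{proof}
For any rewrite, causality gives $V_s(r,X^n)=V_s(r,X^t)$ for $s\le t+1$. Together with~\eqref{eq:steadylinear}, this proves the last two claims.

Given an impostor, let $\tilde v_s$, $s\le n$, be the proposals that $\pi$ computes from $(r,H^n)$, and put $X^t=H^t-G*(\tilde v\one_{\le t})$. Then $X^t$ and $X^{t-1}$ agree before $t$. The tuple $(r,X^t,(\tilde v_s)_{s\le t})$ is a function of $(r,H^t)$ alone. The same function maps $(r,H^{*t})$ to $(r,X,(V_s(r,X))_{s\le t})$, and its two arguments have the same law. Hence $(r,X^t)$ has law $\mu$, and $\tilde v_s=V_s(r,X^n)$ almost surely for $s\le n$.
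\end{proof}

\subsection{Matching Lower Bound}

An impostor is only a coupling. To defeat a filter, it must be turned into a pilot that responds to every input sequence and remains indistinguishable under adaptively timed interventions.

\begin{theorem}\label{thm:converse}
Consider a linear operation and any $\theta>0$. If a filter is transparent on this operation and $\eta$-safe for $\Pil((1+\theta)\kappa)$, then $\eta\ge\Gamma(\kappa)$. For feedforward automation, the same holds with $\theta=0$.
\end{theorem}

\begin{proof}
Let $\omega_c$ be the modulus of continuity of $c$ on the ball of radius $2K$, and fix $\varepsilon>0$. Decreasing $\theta$ preserves the hypothesis. We may therefore take $\theta\le1$ small, and then choose a large $n$ and an impostor of length $n$, such that
\begin{equation}\label{eq:choice}
 J\ge n(\Gamma(\kappa)-\varepsilon),\qquad \frac1n\sum_{i=1}^n\omega_c(\theta K+2K_i)\le\varepsilon .
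\end{equation}
Call the rewrite given by Lemma~\ref{lem:rewrite} the \emph{template}. We build a new random pilot and pair it with the original automation $\pi$.

\textit{Step 1} (Construction). The pilot draws $(r,Z^0)$ from $\mu$ and maintains a two-sided sequence $Z^t$. At the start of the block $(bn,bn+n]$, $b\ge0$, it uses a fresh uniform random variable to draw $X^{bn},\ldots,X^{bn+n}$. The draw follows the conditional law of the template, translated to this block, given that its reference and first term are $(r,Z^{bn})$. A time $t$ in the block is \emph{live} if
\begin{equation}\label{eq:live}
 u_s\ne\off\quad\text{and}\quad|u_s-V_s(r,X^{s-1})|\le\theta R\qquad\text{for all }bn<s\le t .
\end{equation}
The pilot sets $Z^t=X^t$ at live times and $Z^t=Z^{t-1}$ otherwise. Its output is $y_t=Z^t_t+(G*u)_t$. Once $(r,Z^0)$ and the uniform variables are fixed, this defines causal Borel maps $F_t$.

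\textit{Step 2} (Membership). The sequence $Z^{bn}$ depends on the inputs only through the numbers of live times in earlier blocks. For each fixed choice of these numbers, $(r,Z^{bn})$ has law $\mu$, by induction on $b$. There are countably many choices. Almost surely, therefore, the draws satisfy the almost sure constraints of the template for all input sequences simultaneously.

Disengagement freezes $Z^t$, so at positive times the release trajectory is $Z^t+G*(u\one_{\le t})$. At a live time, its step at lag $j$ is the step of the impostor plus $G_j(u_t-V_t(r,X^{t-1}))$. The added term has norm at most $\theta\kappa_j$. At any other time, the step is $G_ju_t$. Hence the pilot lies in $\Pil((1+\theta)\kappa)$ almost surely.

\textit{Step 3} (Indistinguishability). Fix the seed of the filter. In the original operation, $u_t=A_t(r,X)$ for a Borel map $A_t$ that uses only entries of $X$ before $t$. Against the new pilot, $u_t=A_t(r,Z^{t-1})$ with the same map, because $Z^{t-1}_s=Z^s_s$ for $1\le s<t$.

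We claim that $(r,Z^t)$ has law $\mu$ for all $t$. Assume this at time $bn$. The draw for the next block then has the law of the translated template. For $t$ in this block, let $\chi_t(r,x)$ be the indicator that
\[
 A_s(r,x)\ne\off\quad\text{and}\quad|A_s(r,x)-V_s(r,x)|\le\theta R\qquad\text{for all }bn<s\le t .
\]
It uses only entries of $x$ before $t$. We have
\begin{equation}\label{eq:chi}
 \one\{t\text{ is live}\}=\chi_t(r,X^{t-1})=\chi_t(r,X^t).
\end{equation}
The second equality holds because the two sequences agree before $t$. For the first, use induction on $t$. If $t-1=bn$ or $t-1$ is live, then $Z^{t-1}=X^{t-1}$, and the condition defining $\chi_t$ is~\eqref{eq:live}. Otherwise $\chi_{t-1}(r,X^{t-1})=0$, and both sides vanish.

For every bounded Borel function $\Phi$, \eqref{eq:chi} gives
\[
 \E\,\Phi(r,Z^t)-\E\,\Phi(r,Z^{t-1})=\E\,(\chi_t\Phi)(r,X^t)-\E\,(\chi_t\Phi)(r,X^{t-1})=0,
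\]
since $(r,X^t)$ and $(r,X^{t-1})$ have the same law. This proves the claim. In particular, everything the filter observes has exactly the same law as in the original operation.

\textit{Step 4} (Cost). Let $\alpha_b$ be the probability that some time in block $b$ is not live. By~\eqref{eq:chi}, $\alpha_b=1-\E\,\chi_{bn+n}(r,X)$, computed in the original operation and averaged over the seed. Choose $N$ with $\varphi_0(N)\le\theta R$. For feedforward automation we may take $\varphi_0(1)=0$, which covers $\theta=0$. For large $b$, Assumption~\ref{ass:linear} bounds $\alpha_b$ by the probability of an intervention in $(bn-N,bn+n]$ in the original operation. By transparency, the Ces\`aro means of $\alpha_b$ tend to zero.

Suppose the whole block is live, and let $t=bn+i$ with $1\le i\le n$. In~\eqref{eq:dev}, the steps within the block sum to within $\theta K$ of the impostor's deviation at its $i$th time. The earlier steps contribute at most $2K_i$. The draw has the law of the template, and the impostor costs at most $\bar c$ per step. Hence~\eqref{eq:choice} gives
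\[
 \frac1n\sum_{t=bn+1}^{bn+n}\E\,c(e_t)\ge\Gamma(\kappa)-2\varepsilon-\bar c\,\alpha_b .
\]
Averaging over blocks and applying~\eqref{eq:safe} to the random pilot yields $\eta\ge\Gamma(\kappa)-2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:exact}
For a linear operation and $\lambda\ge1$, let $\eta^\star(\lambda)$ be the infimum of all $\eta$ for which some filter is transparent on the operation and $\eta$-safe for $\Pil(\lambda\kappa)$. Then
\[
 \eta^\star(\lambda)=\Gamma(\lambda\kappa)
\]
for all but countably many $\lambda\ge1$. For feedforward automation, equality holds for every $\lambda\ge1$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:safe} and~\ref{thm:transparent} give $\eta^\star(\lambda)\le\Gamma(\lambda\kappa)$. Theorem~\ref{thm:converse} gives $\eta^\star(\lambda)\ge\Gamma(\lambda'\kappa)$ for $1\le\lambda'<\lambda$, and also for $\lambda'=\lambda$ in the feedforward case. The monotone function $\lambda\mapsto\Gamma(\lambda\kappa)$ has at most countably many discontinuities.
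\end{proof}

\section{Case Study: The Price of Having No Model}
\label{sec:case}

Unfiltered assistance has long-run cost $D$. The difference $\Gamma-D$ is the extra tolerance needed to certify that assistance without a model. We now evaluate it.

\subsection{Noise-Free and Weakly Noisy Pilots}

\begin{proposition}\label{prop:free}
\textup{(a)} In a steady operation, suppose that $H^{*0}$ is almost surely a measurable function of $r^*$ and $(H^{*0}_s)_{s<0}$. Then $\Gamma(\kappa)=D$.

\textup{(b)} In a linear operation with square-integrable baseline and $c(e)=|e|^2$, put $\sigma^2=\E|X_0-\E[X_0\mid r]|^2$. Then $\sqrt D\le\sqrt{\Gamma(\kappa)}\le\sqrt D+2\sigma$.
\end{proposition}

\begin{proof}
(a) In any impostor, $H^t$ is the translate of the given function applied to $r$ and the entries of $H^t$ before $t$. These entries coincide with those of $H^{t-1}$. The impostor thus obeys the same recursion as the steady sequences and has the same initial law. It has the same joint law, so $J/n\to D$.

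(b) By Lemma~\ref{lem:rewrite},
\begin{equation}\label{eq:split}
 H^t_t-H^0_t=(X^t_t-X^0_t)+\sum_{j<t}G_j\hat v_{t-j}.
\end{equation}
Both $X^t_t$ and $X^0_t$ are at $L^2$ distance $\sigma$ from the same function of $r$. The last sum has $L^2$ norm at most $\sqrt D+K_t$, because $D=\E|(G*V)_0|^2$. The triangle inequality gives the upper bound. The lower bound holds for every steady operation.
\end{proof}

Neither statement deteriorates when the envelope is enlarged. Part (a) covers every steady operation, linear or not, whose behavior is determined by the reference. In particular, it covers the sampled model of~\cite{uzun}, in steady state under a bounded stationary ergodic reference and an automation satisfying Assumption~\ref{ass:linear}. For average deviation, audits can then replace the baseline simulation at every tolerance above $D$. Part (a) also allows an unmeasured baseline in~\eqref{eq:linear} that is determined by its own past, such as a sum of sinusoids.

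\subsection{Gaussian Remnant}

The part of pilot behavior that the reference does not explain is known as remnant. Consider a linear operation with $d=1$, $c(e)=e^2$ and feedforward automation. Let $X=\bar X+W$, where $\bar X$ is a stationary function of $r$. The remnant $W$ is a centered stationary Gaussian process, independent of $r$, with spectral density $f$. We use the conventions
\[
 \hat g_j\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,\mathrm e^{-\mathrm ij\omega}\,d\omega,\qquad \E\,W_0W_j=\hat f_j,\qquad\sigma^2=\hat f_0 .
\]
Suppose the pilot is known to recover after $\tau$ steps. That is, $G_j=0$ for $j>\tau$, and the envelope is $\kappa_j=C\one\{j\le\tau\}$. Let $\Gamma_\tau$ be the increasing limit of $\Gamma(\kappa)$ as $C\to\infty$. By Corollary~\ref{cor:exact}, it is a limit of exact optimal tolerances.

\begin{theorem}\label{thm:gauss}
In this setting,
\begin{equation}\label{eq:spectral}
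 \Gamma_\tau=D+2\max\bigl\{\hat g_0:\ |f-g|\le f\text{ a.e.},\ \ \hat g_j=0\text{ for all }j>\tau\bigr\},
\end{equation}
where $g$ ranges over integrable complex functions with real Fourier coefficients. For immediate recovery,
\begin{equation}\label{eq:kolmogorov}
 \Gamma_0=D+4\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{f(\omega)}\right)^{-1},
\end{equation}
where the last term is zero if the integral diverges. If $f$ is continuous and positive, then $\Gamma_\tau\to D+4\sigma^2$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rewrite}, impostors correspond to rewrites whose step at time $t$ is bounded and supported on $[t,t+\tau]$. The two amplitude bounds differ by at most $R\max_j\|G_j\|$, which is immaterial as $C\to\infty$. Put $W^t=X^t-\bar X$. Each $W^t$ is centered and independent of $r$, while the last sum in~\eqref{eq:split} is a function of $r$. Therefore
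\begin{equation}\label{eq:gaussJ}
 J=nD+O(1)+\sum_{t=1}^n\E\,(W^t_t-W^0_t)^2 .
\end{equation}

\textit{Step 1} (Upper bound). For $1\le s\le n$ and $t>s+\tau$, we have $W^n_s=W^s_s$ and $W^0_t=W^s_t$. Hence $\E\,W^n_sW^0_t=\hat f_{t-s}$. Define
\[
 q_n(\omega)\triangleq\frac1n\sum_{s,t=1}^n\E[W^n_sW^0_t]\,\mathrm e^{\mathrm i(t-s)\omega},\qquad
 f_n(\omega)\triangleq\frac1n\sum_{s,t=1}^n\hat f_{t-s}\,\mathrm e^{\mathrm i(t-s)\omega}.
\]
The Cauchy--Schwarz inequality gives $|q_n|\le f_n$. The coefficients of $f_n-q_n$ vanish for $j>\tau$, and its zeroth coefficient is $\frac1{2n}\sum_t\E(W^t_t-W^0_t)^2$. The Fej\'er means $f_n$ converge to $f$ in $L^1$. For any sequence of rewrites with $n\to\infty$, the $q_n$ are thus uniformly integrable and have a weak $L^1$ limit point $q$ with $|q|\le f$. Then $g=f-q$ is feasible in~\eqref{eq:spectral}, and~\eqref{eq:gaussJ} gives the upper bound. The same weak compactness shows that the maximum is attained.

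\textit{Step 2} (A Gaussian rewrite). Let $g$ be feasible and put $q=f-g$. Since $|q|\le f$, there is a jointly stationary centered Gaussian pair $(W',W)$, independent of $r$, with both spectral densities equal to $f$ and $\E\,W'_sW_t=\hat q_{t-s}$. Because $\hat q_j=\hat f_j$ for $j>\tau$, the family $((W'_s)_{s\le t},(W_s)_{s>t+\tau})$ has the same law as the corresponding entries of $W$. Fill its $\tau$ missing entries from the Gaussian conditional law, using independent Gaussian noise, and call the result $W^t$.

The sequences $W^0,\ldots,W^n$ are jointly Gaussian and each has the law of $W$. The step $W^t-W^{t-1}$ is supported on $[t,t+\tau]$. For $\tau<t\le n$, we have $\E(W^t_t-W^0_t)^2=\E(W'_t-W_t)^2=2\hat g_0$.

\textit{Step 3} (Bounded steps). These sequences share their entries outside $[1,n+\tau]$. Inside that interval they have the same conditional mean and covariance given the shared entries. Their residuals can therefore be written as $B_t\Xi$, where $\Xi$ is a finite-dimensional standard Gaussian vector independent of $r$ and the shared entries, and $B_tB_t^{\mathsf T}=B_0B_0^{\mathsf T}$. Hence $B_t=B_0O_t$ with $O_t$ orthogonal.

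On the event $|\Xi|>\rho$, replace every $W^t$ by $W^0$. The map that applies $O_t$ inside the ball of radius $\rho$ and the identity outside it preserves the standard Gaussian law. So each $W^t$ keeps its law, and all steps become bounded. As $\rho\to\infty$, the costs converge to those of Step~2.

Append $\tau$ idle steps. Then concatenate translated copies of this rewrite, drawing each conditionally on the last term of its predecessor. A copy changes only entries in its own block of length $n+\tau$, so all copies have the same cost. We obtain arbitrarily long rewrites with a common amplitude bound and average cost at least $2\hat g_0(n-\tau)/(n+\tau)-o(1)$, where the error vanishes as $\rho\to\infty$. Letting $\rho\to\infty$ and then $n\to\infty$ proves~\eqref{eq:spectral}.

\textit{Step 4} (The two extremes). Kolmogorov's interpolation formula~\cite{kolmogorov} states that
\[
 \sigma_I^2\triangleq\operatorname{Var}(W_0\mid W_j,\ j\ne0)=\Bigl(\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{f(\omega)}\Bigr)^{-1}.
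\]
If $\tau=0$, then $W^t$ and $W^{t-1}$ differ only at time $t$, and $W^{t-1}_t=W^0_t$. Both values at time $t$ lie at $L^2$ distance $\sigma_I$ from the same conditional mean. Hence $\E(W^t_t-W^0_t)^2\le4\sigma_I^2$. Conversely, reflect entry $t$ about that mean whenever its residual has magnitude at most $\rho$. This preserves the law, has bounded steps, and costs $4\sigma_I^2-o(1)$ per step as $\rho\to\infty$. This proves~\eqref{eq:kolmogorov}.

Finally, every feasible $g$ has $\hat g_0\le2\sigma^2$. If $f$ is continuous and positive, $f_{\tau+1}\to f$ uniformly. For each $\varepsilon\in(0,1)$, the function $g=(2-\varepsilon)f_{\tau+1}$ is then feasible for all large $\tau$, and $\hat g_0=(2-\varepsilon)\sigma^2$.
\end{proof}

\subsection{Comparison of Bounds}

Table~\ref{tab:price} compares~\eqref{eq:kolmogorov} with two bounds that treat each time as a separate unit. The worst coupling of the remnant's one-time distributions gives four times its variance. Conditioning on past outputs, used as covariates in the manner of~\cite{ji}, gives four times its one-step prediction error. The exact price can be smaller than both, because the outputs \emph{after} a disengagement also constrain what happened just before it. In the last row the remnant is unpredictable, yet the price is zero.

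\begin{table}[ht]
\centering
\caption{Bounds on $\Gamma_0-D$ for unit-variance Gaussian remnant. Here $\epsilon_t$ is standard white noise.}
\label{tab:price}
\begin{tabular}{lccc}
\toprule
Remnant & One-time bound & Prediction bound & Exact price\\
\midrule
$W_t=\epsilon_t$ & $4$ & $4$ & $4$\\
$W_t=0.9W_{t-1}+\sqrt{0.19}\,\epsilon_t$ & $4$ & $0.76$ & $0.76/1.81\approx0.42$\\
$W_t=(\epsilon_t-\epsilon_{t-1})/\sqrt2$ & $4$ & $2$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Given a summable bound on the lasting effect of assistance, average deviation from the pilot-only trajectory can be limited without a pilot model. One randomized filter does so for all pilots in the class, and it is transparent on every steady operation whose drift threshold is below the tolerance. For linear operations the threshold is optimal in the sense of Corollary~\ref{cor:exact}. We have not proved a matching lower bound for noisy operations with a nonlinear response to assistance. The filter also searches a growing list of certificates, and we make no claim about its computational cost or about how quickly it becomes transparent.

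\end{document}
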